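\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=2.3cm,vmargin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fU}{\mathfrak U}
\newcommand{\fV}{\mathfrak V}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Dr}{D_{\rightarrow}}
\newcommand{\Kr}{K_{\rightarrow}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
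\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Positivity of forward distillation capacities and conversion of secret-key to entanglement for compound memoryless quantum sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distillation of entanglement and of secret-key by forward classical communication from finite-dimensional compound quantum sources, where the eavesdropper holds a purification. For a compact set of states, each of which has positive one-way distillable entanglement, we prove that three conditions are equivalent: the entanglement distillation capacity of the set is positive, its secret-key capacity is positive, and every pair of its states violates a single-copy entropic monogamy inequality. If the set is also convex, these conditions always hold. We obtain the corresponding criterion for the quantum capacity of compound channels. It shows that a finite arbitrarily varying quantum channel has positive random-code quantum capacity exactly when each channel in its convex hull has positive quantum capacity.

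The equivalences do not extend to rates. We give a conversion of universal key protocols to universal entanglement protocols with an explicit loss, and show that a loss is unavoidable. For all $k$ and $\epsilon>0$ there are $k$ states, each equivalent to one ebit, whose compound source yields one secret bit but at most $1/k+\epsilon$ ebits per copy. There are also two channels all of whose convex combinations have quantum capacity at least $1/9$, while the arbitrarily varying channel they generate has capacity at most $\epsilon$.
\end{abstract}

\section{Introduction}

Secret-key and entanglement are closely related resources. Measuring a maximally entangled state produces a key. In the other direction, Devetak and Winter \cite{DW} obtained the hashing bound for entanglement distillation by running a key protocol coherently. Their construction uses exact knowledge of the source state.

A compound source removes this assumption. The parties only know a set $\fI$ containing the state, and one protocol has to work for all its members. Boche and Jan{\ss}en \cite{BJ16} determined the forward secret-key capacity of regular compound sources with a classical sender. They showed that uncertainty alone can reduce this capacity from one bit to zero. They closed their paper by doubting that the passage from key to entanglement survives when the state is unknown.

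Two questions arise. When does uncertainty about the state make distillation impossible? And can it make entanglement distillation impossible while leaving key distillation intact? The known formula for the forward entanglement distillation capacity $\Dr(\fI)$ \cite{BBJ} answers neither directly. It optimizes over operations on arbitrarily many copies, which have to be good for all members of $\fI$ at once.

We answer both questions. There is an obvious obstruction, coming from no-cloning. If two members $\rho,\sigma$ of $\fI$ are the marginals on $AB_1$ and $AB_2$ of one tripartite state, the sender cannot become maximally entangled with the receiver in both cases. We isolate the entropy inequality behind this argument, and call a pair \emph{monogamous} if it obeys the inequality. The condition involves one copy of each state. It is strictly weaker than existence of a tripartite extension.

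Our main result is that there is no other obstruction caused by uncertainty. For compact $\fI$, the capacity $\Dr(\fI)$ is positive if and only if each member is distillable on its own and no pair of members is monogamous. A monogamous pair also rules out secret-key. Hence, for a compact set of distillable states, universal key distillation is possible exactly when universal entanglement distillation is. In particular, three or more states never obstruct distillation unless one or two of them already do. We do not address the separate problem of deciding whether a single known state is distillable.

The midpoint of a monogamous pair is undistillable. For compact convex sets, the criterion therefore reduces to
\begin{align}
 \Dr(\fI)>0\quad\Longleftrightarrow\quad \Dr(\rho)>0\ \text{ for all }\rho\in\fI. \label{intro}
\end{align}
The same holds for the quantum capacity of channels. Convex sets are of special interest because they govern arbitrarily varying sources and channels.

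Finally, we show that these statements about positivity cannot be improved to equalities of rates. Uncertainty among $k$ states, each equivalent to one ebit, can cost no key at all and almost a factor $k$ in entanglement. In this quantitative sense, the doubt expressed in \cite{BJ16} is justified. Moreover, the ratio of $\inf_\rho\Dr(\rho)$ to $\Dr(\fI)$ is unbounded even for line segments. Thus the minimax formula of Blackwell, Breiman, and Thomasian \cite{BBT} for arbitrarily varying channels fails for the quantum capacity, although its two sides always vanish together.

\subsection*{Related work}

Multi-letter capacity formulas are known for entanglement distillation from compound \cite{BBJ} and arbitrarily varying \cite{BJ14} sources, and for quantum communication over compound \cite{BBN} and arbitrarily varying \cite{ABBN} channels. These are the coding theorems we use. Entanglement generation from compound wiretap codes was studied in \cite{BCCD}. Recent work on universal protocols \cite{Rizzo,WHMC} treats their finite-blocklength performance and error exponents. We are not aware of an earlier characterization of the compound quantum sources or channels with positive capacity in terms of their members.

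Several ideas in the proofs come from the case of a known state. There, key can exist without distillable entanglement \cite{HHHO}. Smith and Yard \cite{SY} turned privacy into coherent information by sending the sender's residual system through an erasure channel; see also \cite{BO}. We use their idea, with the unknown source itself taking the place of the erasure channel. For two equal states, the expression in our monogamy inequality is a source version of the one in the symmetric side channel capacity \cite{SSW}. Its dual form corresponds to the completely less noisy order on channels \cite{HRF}.

For noiseless shares, no-cloning is the only restriction on monotone access structures in quantum secret sharing \cite{Got}. Our main theorem is an analogue for arbitrary noisy states, and its proof uses a secret-sharing code on the complete graph from the theory of summoning \cite{HM,WKS}. The examples are variants of the retrocorrectable and random phase channels of \cite{BDSS,LLSS}. Their analysis has to deal with an unknown basis that is the same in all copies. For this purpose we use the technique of conditioning on a random set of sites \cite{RT,BH}.

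\subsection*{Outline}

Section \ref{sec:not} fixes notation, and Section \ref{sec:def} contains the definitions and main results. We prove the positivity criterion in Section \ref{sec:pos} and the conversion bound in Section \ref{sec:conv}. In Section \ref{sec:disc} we discuss the monogamy condition and construct the sources with large rate gaps. Channels are treated in Section \ref{sec:chan}, and we conclude in Section \ref{sec:concl}. An estimate needed for the examples is proven in the appendix.

\section{Notation and preliminary results}\label{sec:not}

Hilbert spaces are finite dimensional, classical registers take finitely many values, and logarithms are to base two. We write $\cL(\cH)$ for the linear maps and $\cS(\cH)$ for the states on $\cH$, $d_A:=\dim\cH_A$, and $[k]:=\{1,\dots,k\}$. A channel is a completely positive trace preserving map. Identity maps on the remaining systems are suppressed. The maximally mixed state is denoted $\pi$, and $\Phi_M$ is the maximally entangled state with vector $M^{-1/2}\sum_m\ket{m}\otimes\ket{m}$. We call $\Phi:=\Phi_2$ an ebit. The letters $X,Z$ denote the Pauli matrices.

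The conditional von Neumann entropy is $S(R|B,\rho):=S(\rho_{RB})-S(\rho_B)$, and its negative is the coherent information. We omit the state if it is clear from the context. Conditional entropy is concave in the state and does not decrease when a channel is applied to $B$. Each tripartite state satisfies weak monotonicity,
\begin{align}
 S(R|B)+S(R|E)\geq 0, \label{wm}
\end{align}
with equality if the state on $RBE$ is pure. If $\frac12\|\rho-\sigma\|_1\leq\mu$, we call the states $\mu$-close. In this case the Alicki--Fannes--Winter bound \cite{Win} gives
\begin{align}
 |S(R|B,\rho)-S(R|B,\sigma)|\leq 2\mu\log d_R+g(\mu),\qquad g(x):=(1+x)\log(1+x)-x\log x. \label{afw}
\end{align}
The function $g$ is increasing and concave on $[0,\infty)$, with $g(0)=0$ and $g(1)=2$.

\section{Basic definitions and main results}\label{sec:def}

\subsection{Source model}

The compound memoryless source generated by a nonempty set $\fI\subset\cS(\cH_A\otimes\cH_B)$ emits $\rho^{\otimes n}$ for some $\rho\in\fI$. Neither the sender $A$ nor the receiver $B$ knows $\rho$. Classical communication from $A$ to $B$ is free and public, and there is no communication from $B$ to $A$. The eavesdropper knows $\rho$ and holds a purifying system $E$ of each copy. We write $\rho_{AE}$ for the corresponding marginal of the purification.

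\subsection{Distillation from compound quantum sources: Definitions and results}

\begin{definition}
An \emph{$(n,M,\mu)$ entanglement distillation protocol} for $\fI$ consists of an instrument $\{\cT_l\}_l$ from $A^n$ to a system $R$ of dimension $M$, and channels $\cD_l$ from $B^n$ to a system of dimension $M$, such that $\sum_l(\cT_l\otimes\cD_l)(\rho^{\otimes n})$ is $\mu$-close to $\Phi_M$ for each $\rho\in\fI$.

An \emph{$(n,M,\mu)$ secret-key distillation protocol} for $\fI$ consists of a POVM $\{T_{lm}\}_{l,m}$ on $A^n$ with outcome $(\Lambda,K)$, $K\in[M]$, and for each $l$ a POVM on $B^n$ with outcome $K'\in[M]$. For each $\rho\in\fI$, we require that $\Pr(K\neq K')\leq\mu$ and that the resulting state $\rho_{K\Lambda E^n}$ is $\mu$-close to $\pi_K\otimes\rho_{\Lambda E^n}$.
\end{definition}

In both cases $\Lambda$ denotes the register carrying the public message $l$. The secrecy criterion used in \cite{BJ16} implies the present one by Pinsker's inequality.

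\begin{definition}
A number $r\geq0$ is an \emph{achievable rate} if for all $\mu,\delta>0$ and all large enough $n$ there is an $(n,M,\mu)$ protocol with $\log M\geq n(r-\delta)$. The suprema of achievable rates for entanglement and for secret-key are denoted $\Dr(\fI)$ and $\Kr(\fI)$. We write $\Dr(\rho):=\Dr(\{\rho\})$, and call $\rho$ \emph{distillable} if $\Dr(\rho)>0$.
\end{definition}

The errors of a fixed protocol are continuous in the state. Both capacities are therefore unchanged when $\fI$ is replaced by its closure, which is compact. Measuring distilled entanglement yields key, so $\Dr(\fI)\leq\Kr(\fI)$.

By data processing and (\ref{afw}), the state after the sender's instrument in an entanglement protocol satisfies
\begin{align}
 (1-2\mu)\log M-2\leq -S(R|B^n\Lambda) \label{econv}
\end{align}
for each $\rho\in\fI$. For a key protocol, Fano's inequality and (\ref{afw}) give
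\begin{align}
 S(K|B^n\Lambda)\leq\mu\log M+1,\qquad S(K|E^n\Lambda)\geq(1-2\mu)\log M-2. \label{kconv}
\end{align}
For achievability we use the compound hashing bound.

\begin{theorem}[\cite{BBJ}]\label{hash}
Each set $\fI$ of states on $\cH_A\otimes\cH_B$ satisfies $\Dr(\fI)\geq\inf_{\rho\in\fI}\,(-S(A|B,\rho))$.
\end{theorem}

We apply it after preprocessing. If fixed local operations and forward communication turn $\rho^{\otimes n}$ into a state of coherent information at least $a$ for each $\rho\in\fI$, then $\Dr(\fI)\geq a/n$.

\begin{definition}[Monogamy condition]\label{def:mono}
A pair $(\rho,\sigma)$ of states on $\cH_A\otimes\cH_B$ is \emph{monogamous} if
\begin{align}
 S(R|BF_1,\cT(\rho))+S(R|BF_2,\cT(\sigma))\geq0 \label{mono}
\end{align}
holds for all finite-dimensional systems $R,F_1,F_2$ and all channels $\cT$ from $A$ to $RF_1F_2$.
\end{definition}

The condition is symmetric in $\rho$ and $\sigma$. It involves a single copy of each state, but the auxiliary dimensions are not bounded. The following theorem is the main result of this paper.

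\begin{theorem}\label{main}
Let $\fI\subset\cS(\cH_A\otimes\cH_B)$ be compact. The following statements are equivalent.
\begin{enumerate}
 \item $\Dr(\fI)>0$.
 \item Each member of $\fI$ is distillable, and $\Kr(\fI)>0$.
 \item Each member of $\fI$ is distillable, and no pair of members is monogamous.
 \item $\Dr(\{\rho,\sigma\})>0$ for all $\rho,\sigma\in\fI$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{convex}
If $\fI$ is compact and convex, then $\Dr(\fI)>0$ if and only if each member of $\fI$ is distillable.
\end{corollary}

The forward entanglement distillation capacity of the arbitrarily varying source generated by a finite set $\fI$ equals $\Dr(\conv\,\fI)$ \cite{BJ14}. Corollary \ref{convex} thus also determines when this capacity is positive. The next theorem quantifies the passage from key to entanglement.

\begin{theorem}\label{conversion}
Let $\fI=\fI_1\cup\dots\cup\fI_k$ with $\Dr(\fI_s)>0$ for each $s\in[k]$. It holds
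\begin{align*}
 \Kr(\fI)\ \geq\ \Dr(\fI)\ \geq\ \Kr(\fI)\Big/\sum_{s=1}^k\Big(1+\frac{\log d_A}{\Dr(\fI_s)}\Big).
\end{align*}
\end{theorem}

By Lemma \ref{open} below, each compact set of distillable states has such a decomposition. The last theorem of this section shows that large losses do occur. The dimensions of its examples depend on $k$ and $\epsilon$.

\begin{theorem}\label{gaps}
Let $\epsilon>0$.
\begin{enumerate}
 \item For each $k\geq2$ there is a set $\fI$ of $k$ states with
 \begin{align*}
  \Kr(\fI)=1,\qquad \tfrac1k\leq\Dr(\fI)\leq\tfrac1k+\epsilon,
 \end{align*}
 each of which can be exactly converted to one ebit, and exactly prepared from one ebit, by local operations and forward communication.
 \item There is a set $\fI$ of two states with $\Dr(\rho)\geq1$ for both members, $\Kr(\fI)\geq1$, and $\Dr(\fI)\leq\epsilon$.
 \item There is a closed line segment $\fI$ with $\Dr(\rho)\geq\frac19$ for all $\rho\in\fI$, and $\Dr(\fI)\leq\epsilon$.
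\end{enumerate}
\end{theorem}

We briefly outline the proof of Theorem \ref{main}. If a subset of $\fI$ has positive capacity, the sender can teleport any system in such a way that it arrives whenever the state lies in that subset. A violation of (\ref{mono}) provides two systems $F_1,F_2$, of which the receiver needs the first near $\rho$ and the second near $\sigma$. Teleporting both gives a protocol for neighbourhoods of the two states together. A secret-sharing code then combines finitely many such protocols into one for $\fI$.

\section{Entanglement distillation without state knowledge}\label{sec:pos}

We begin with the properties of monogamous pairs.

\begin{lemma}\label{monolemma}
\begin{enumerate}
 \item The pair $(\rho,\sigma)$ is monogamous if and only if each channel $\cV$ from $A$ to a system $RF$ satisfies
 \begin{align}
  S(R|BF,\cV(\rho))\geq S(R|EF,\cV(\sigma_{AE})). \label{dual}
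 \end{align}
 \item If $(\rho,\sigma)$ and $(\rho',\sigma')$ are monogamous, then so is $(\rho\otimes\rho',\sigma\otimes\sigma')$.
 \item If $\rho$ and $\sigma$ have a \emph{joint extension}, i.e.\ are the marginals on $AB_1$ and $AB_2$ of a state on $AB_1B_2$, then $(\rho,\sigma)$ is monogamous.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\cV$, let $\cT$ be a Stinespring dilation with $F_1=F$ and environment $F_2$. Applied to the purification of $\sigma$, it yields a pure state on $RF_1F_2BE$. In this state $S(R|BF_2)=-S(R|EF_1)$, so (\ref{mono}) gives (\ref{dual}). Conversely, given $\cT$, apply (\ref{dual}) to $\cV=\tr_{F_2}\circ\cT$, and then use $S(R|EF_1)\geq-S(R|BF_2)$ from (\ref{wm}). This proves the first claim.

For the second claim, let $\cV$ be a channel from $AA'$ to $RF$. Adjoining $\rho'$ and applying $\cV$ is a channel from $A$ to $R(FB')$. Adjoining $\sigma_{AE}$ and applying $\cV$ is a channel from $A'$ to $R(FE)$. Two applications of (\ref{dual}) give
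\begin{align*}
 S(R|BB'F,\cV(\rho\otimes\rho'))\geq S(R|EB'F,\cV(\sigma_{AE}\otimes\rho'))\geq S(R|EE'F,\cV(\sigma_{AE}\otimes\sigma'_{A'E'})).
\end{align*}
The third claim follows by applying $\cT$ to the extension and using (\ref{wm}).
\end{proof}

\begin{proposition}\label{zero}
If $(\rho,\sigma)$ is monogamous, then $\Kr(\{\rho,\sigma\})=0$.
\end{proposition}

\begin{proof}
The pair $(\rho^{\otimes n},\sigma^{\otimes n})$ is monogamous by Lemma \ref{monolemma}. Apply (\ref{dual}) to the sender's measurement in an $(n,M,\mu)$ key protocol, with $R=K$ and $F=\Lambda$. Using the first bound of (\ref{kconv}) for $\rho$ and the second for $\sigma$, we obtain $(1-3\mu)\log M\leq3$.
\end{proof}

We turn to the construction of protocols.

\begin{lemma}\label{open}
Each distillable state has an open neighbourhood $\fU$ in $\cS(\cH_A\otimes\cH_B)$ with $\Dr(\fU)>0$.
\end{lemma}

\begin{proof}
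By (\ref{econv}), some instrument on a fixed number of copies produces coherent information larger than $1$. By continuity it does so on a neighbourhood. Now apply Theorem \ref{hash}.
\end{proof}

The next lemma lets the sender address quantum systems to subsets of the uncertainty set.

\begin{lemma}\label{forward}
Let $\fI,\fU_1,\dots,\fU_N$ be sets of states with $\Dr(\fU_j)>0$ for each $j$. Let $n\geq0$, and let $\cT$ be a channel from $A^n$ to $R\Lambda F_1\cdots F_N$, where $\Lambda$ is classical and $d_{F_j}\geq2$. Denote by $F(\rho)$ the collection of those $F_j$ for which $\rho\in\fU_j$. If
\begin{align*}
 -S(R|B^n\Lambda F(\rho),\cT(\rho^{\otimes n}))\geq a>0\qquad(\rho\in\fI),
\end{align*}
then
\begin{align*}
 \Dr(\fI)\geq a\Big/\Big(n+\sum_{j=1}^N\frac{\log d_{F_j}}{\Dr(\fU_j)}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Fix $0<\delta<\min_j\Dr(\fU_j)$ and $0<\mu<1/N$. For large $t$ there is, for each $j$, an $(n_j,M_j,\mu)$ entanglement protocol for $\fU_j$ with
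\begin{align*}
 n_j=\Big\lceil\frac{t\log d_{F_j}}{\Dr(\fU_j)-\delta}\Big\rceil,\qquad M_j\geq d_{F_j}^{\,t}.
\end{align*}
The sender applies $\cT^{\otimes t}$ to $tn$ copies and announces $\Lambda^t$. For each $j$, the parties run the $j$-th protocol on $n_j$ fresh copies. They use its output to teleport $F_j^t$ into a register $\hat F_j$ of the receiver. None of these operations depends on $\rho$.

Fix $\rho\in\fI$. If $\rho\in\fU_j$, the state used for the $j$-th teleportation is $\mu$-close to $\Phi_{M_j}$. If $\rho\notin\fU_j$, we trace out $\hat F_j$. This has the same effect on the other systems as tracing out $F_j^t$, and it does not decrease the conditional entropy of $R^t$. The remaining state is $N\mu$-close to the $t$-th tensor power of the marginal of $\cT(\rho^{\otimes n})$ on $RB^n\Lambda F(\rho)$. By (\ref{afw}),
\begin{align*}
 -S(R^t|B^{tn}\Lambda^t\hat F_1\cdots\hat F_N)\geq ta-2N\mu t\log d_R-2
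\end{align*}
for all $\rho\in\fI$. The procedure uses $tn+\sum_jn_j$ copies. Apply Theorem \ref{hash}, let $t\to\infty$, and then let $\mu,\delta\to0$.
\end{proof}

The receiver does not have to know which teleportations succeeded. This information enters only the entropy estimate.

\begin{proposition}\label{pair}
Let $\rho,\sigma$ be distillable states such that $(\rho,\sigma)$ is not monogamous. There are open neighbourhoods $\fU$ of $\rho$ and $\fV$ of $\sigma$ with $\Dr(\fU\cup\fV)>0$.
\end{proposition}

\begin{proof}
There is a channel $\cT$ from $A$ to $RF_1F_2$ such that the numbers
\begin{align*}
 a_1:=-S(R|BF_1,\cT(\rho)),\qquad a_2:=-S(R|BF_2,\cT(\sigma))
\end{align*}
satisfy $a_1+a_2>0$. We may assume $d_{F_1},d_{F_2}\geq2$ and, by symmetry, $a_1\leq a_2$. Let the sender additionally prepare a pure bipartite state with entanglement entropy $(a_2-a_1)/2$, and add one half to $R$ and the other half to $F_1$. This raises $a_1$ and lowers $a_2$ by that amount. Both numbers then equal $a:=(a_1+a_2)/2>0$.

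By continuity and Lemma \ref{open}, there are open neighbourhoods $\fU\ni\rho$ and $\fV\ni\sigma$ of positive capacity such that $-S(R|BF_1)\geq a/2$ on $\fU$ and $-S(R|BF_2)\geq a/2$ on $\fV$. On $\fU\cap\fV$, also $-S(R|BF_1F_2)\geq a/2$ by data processing. Lemma \ref{forward} with $\fU_1=\fU$, $\fU_2=\fV$, and $\fI=\fU\cup\fV$ proves the claim.
\end{proof}

To combine pairs we use the complete-graph code, cf.\ \cite{HM,WKS}.

\begin{proposition}\label{star}
Let $k\geq2$ be even, and $\fI=\fI_1\cup\dots\cup\fI_k$ with $\Dr(\fI_s\cup\fI_t)>0$ for all $s<t$. It holds
\begin{align*}
 \Dr(\fI)\geq\Big(\sum_{s<t}\frac1{\Dr(\fI_s\cup\fI_t)}\Big)^{-1}.
\end{align*}
\end{proposition}

\begin{proof}
Take a qubit $R$, and a qubit $F_e$ for each two-element subset $e\subset[k]$. Define
\begin{align*}
 X_s:=\prod_{e\ni s}X_{F_e},\qquad Z_s:=\prod_{e\ni s}Z_{F_e}\qquad(s\in[k]).
\end{align*}
The supports of $X_s$ and $Z_t$ share one qubit if $s\neq t$, and $k-1$ qubits if $s=t$. Both numbers are odd, so $X_s$ and $Z_t$ always anticommute. Hence the $2k$ operators $X_RX_s$ and $Z_RZ_s$ commute with each other. Let the sender prepare a common eigenvector.

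For each $s$, the operators $X_s,Z_s$ define a qubit subsystem of $(F_e)_{e\ni s}$. This subsystem is in a Bell state with $R$, so that $-S(R|(F_e)_{e\ni s})=1$. Set $\fU_{\{s,t\}}:=\fI_s\cup\fI_t$. For $\rho\in\fI_s$, the collection $F(\rho)$ contains all $F_e$ with $e\ni s$. Lemma \ref{forward} applies with $n=0$ and $a=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statement 1 implies statement 2 because $\Dr(\fI)\leq\Kr(\fI)$ and $\Dr(\fI)\leq\Dr(\rho)$ for $\rho\in\fI$. Statement 2 implies statement 3 by Proposition \ref{zero}.

Assume statement 3. By Proposition \ref{pair}, the compact set $\fI\times\fI$ is covered by open sets $\fU\times\fV$ with $\Dr(\fU\cup\fV)>0$. By Lebesgue's number lemma there is a $\delta>0$ such that any product of two subsets of $\fI$ with diameters below $\delta$ lies in one of these open sets. Cover $\fI$ by an even number of nonempty subsets $\fI_s$ with diameters below $\delta$. Then $\Dr(\fI_s\cup\fI_t)>0$ for all $s,t$, and Proposition \ref{star} gives statement 1.

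Statement 1 clearly implies statement 4. Finally, statement 4 implies statement 3, by the implication from 1 to 3 applied to each set $\{\rho,\sigma\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
Necessity is clear. Suppose that all members are distillable and that $(\rho,\sigma)$ is a monogamous pair in $\fI$. Let $\tau:=(\rho+\sigma)/2\in\fI$. By concavity of the conditional entropy, the left side of (\ref{mono}) for $(\tau,\tau)$ is at least the mean of the left sides for $(\rho,\sigma)$ and $(\sigma,\rho)$. Thus $(\tau,\tau)$ is monogamous. Proposition \ref{zero} gives $\Dr(\tau)=0$, a contradiction. So statement 3 of Theorem \ref{main} holds.
\end{proof}

\section{Conversion of secret-key to entanglement}\label{sec:conv}

We run a key protocol coherently, as in \cite{DW,SY}. The coherent information is close to the key length if the sender's residual system reaches the receiver. Otherwise it is almost nonnegative, because the receiver still decodes the key. It therefore suffices that one of $k$ attempts to deliver such a system succeeds.

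\begin{proof}[Proof of Theorem \ref{conversion}]
Only the second inequality needs a proof, and we may assume $\Kr(\fI)>0$. Let $\{T_{lm}\}$ be the sender's POVM in an $(n,M,\mu)$ key protocol for $\fI$. Consider the instrument with Kraus operators
\begin{align*}
 V_l:=\sum_{m=1}^M\ket m_R\otimes\sqrt{T_{lm}},
\end{align*}
which maps $A^n$ to $RF$ with $F\cong A^n$. Measuring $R$ in the standard basis gives a variable $K$, and the state of $K\Lambda B^nE^n$ is then the one in the key protocol.

Given $\Lambda=l$, the state on $RFB^nE^n$ is pure. Given also $K=m$, the state on $FB^nE^n$ is pure. If we split $FB^nE^n$ into two parts $Y$ and $Y'$, it follows that
\begin{align*}
 -S(R|Y\Lambda)=S(Y|\Lambda)-S(Y'|\Lambda)=S(K|Y'\Lambda)-S(K|Y\Lambda).
\end{align*}
We use this for $Y=B^nF$ and for $Y=B^n$. Since $K$ is classical, its conditional entropies are nonnegative. With (\ref{kconv}) and data processing we obtain, for each $\rho\in\fI$,
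\begin{align}
 -S(R|B^nF\Lambda)\geq(1-3\mu)\log M-3,\qquad -S(R|B^n\Lambda)\geq-\mu\log M-1. \label{two}
\end{align}
Apply the instrument to $k$ disjoint blocks, with residual systems $F_1,\dots,F_k$, and set $\fU_s:=\fI_s$. For each $\rho\in\fI$, at least one $F_s$ belongs to $F(\rho)$. The first bound in (\ref{two}) applies to that block, and the second applies to all others. The hypothesis of Lemma \ref{forward} thus holds on $kn$ copies with $a=(1-(k+2)\mu)\log M-(k+2)$, provided this number is positive. Consequently,
\begin{align*}
 \Dr(\fI)\geq\frac{(1-(k+2)\mu)\log M-(k+2)}{n\sum_{s}\big(1+\log d_A/\Dr(\fI_s)\big)}.
\end{align*}
Let $n\to\infty$ and $\mu\to0$ along protocols whose rates approach $\Kr(\fI)$.
\end{proof}

\section{Discussion of the monogamy condition and of the rate loss}\label{sec:disc}

\subsection{Monogamous pairs}

\begin{remark}
The states of a monogamous pair have the same sender marginal. Indeed, if $\rho_A\neq\sigma_A$, there is a projection $P$ with $p:=\tr\rho_AP>p':=\tr\sigma_AP$. Let the sender measure $P$ and record the outcome in both $F_1$ and $F_2$. Let her prepare an ebit between $R$ and $F_1$ if $P$ occurs, and between $R$ and $F_2$ otherwise. The left side of (\ref{mono}) is then $(1-2p)+(2p'-1)<0$.

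The obstruction therefore lies within the sets of states with a fixed sender marginal, which also organize the capacity formula in \cite{BJ16}. These sets have to be formed in the closure of $\fI$.
\end{remark}

For noiseless sources the criterion is algebraic. Let $b\geq2$ and $d_A=bc$. For a unitary $U:\bC^b\otimes\bC^c\to\cH_A$, let $\rho_U:=U(\Phi_b\otimes\pi)U^*$ be the state in which $B$ is maximally entangled with the factor $\bC^b$. The observables of this subsystem of $A$ form the algebra $\fA_U:=U(\cL(\bC^b)\otimes\one)U^*$.

\begin{corollary}
Let $\cU$ be a compact set of such unitaries. Then $\Dr(\{\rho_U\}_{U\in\cU})>0$ if and only if there are no $U,V\in\cU$ for which $\fA_U$ and $\fA_V$ commute.
\end{corollary}

\begin{proof}
Each $\rho_U$ is distillable. If $\fA_U$ and $\fA_V$ commute, they act on different tensor factors of $\cH_A$. Then $\rho_U$ and $\rho_V$ have a joint extension, and the pair is monogamous.

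Otherwise there is a projection $P\in\fA_U$ that does not commute with $\fA_V$. Let $R$ be the outcome of measuring $P$, and let $F$ be trivial. In $\rho_U$ the receiver can determine $R$, so $S(R|B)=0$. In $\rho_V$, the eavesdropper's conditional states are proportional to the transposes of $\tr_{\bC^b}V^*PV$ and $\tr_{\bC^b}V^*(\one-P)V$. If these had orthogonal supports, $V^*PV$ would have the form $\one\otimes\Pi$, contrary to the choice of $P$. Hence $S(R|E)>0$, and (\ref{dual}) fails. The claim follows from Theorem \ref{main}.
\end{proof}

In general, monogamy cannot be replaced by existence of a joint extension. Here and below we use the states
\begin{align}
 \theta_1:=\Phi_{A_1H}\otimes\pi_{A_2},\qquad\theta_2:=\pi_{A_1}\otimes\Phi_{A_2H}, \label{theta}
\end{align}
where the sender holds the qubits $A_1,A_2$ and the receiver holds $H$. Both are distillable, and they have a joint extension.

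\begin{example}
We start from the classical comparison of a binary symmetric channel with an erasure channel, and check that it survives quantum side information. Let $0<\kappa<1$, and let $A$ hold a uniform classical bit $x=\pm1$. In $\rho$, the receiver holds a bit equal to $x$ with probability $(1+\kappa)/2$. In $\sigma_{AE}$, the eavesdropper holds $x$ with probability $\kappa^2$, and an erasure symbol otherwise. Let $\sigma$ be the marginal on $AB$ of a purification of $\sigma_{AE}$, with both receiver spaces embedded in a common one.

A joint extension of $\rho$ and $\sigma$ would give, by Uhlmann's theorem, a channel from $E$ to $B$ mapping $\sigma_{AE}$ to $\rho$. This is impossible, since the two conditional states have trace distance $\kappa^2$ on $E$ and $\kappa$ on $B$.

Nevertheless the pair is monogamous. Given $\cV$, define for $t\in[-1,1]$
\begin{align*}
 a_t:=\tfrac{1+t}2\cV(\proj{+1})+\tfrac{1-t}2\cV(\proj{-1}),\qquad b_t:=\one_R\otimes\tr_Ra_t,\qquad\varphi(t):=-S(R|F,a_t),
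\end{align*}
and $e(t):=\frac12(\varphi(t)+\varphi(-t))-\varphi(0)$. Inequality (\ref{dual}) reads $e(\kappa)\leq\kappa^2e(1)$. By continuity we may assume $a_{\pm1}>0$. Now $\varphi(t)$ is the relative entropy of $a_t$ and $b_t$, which has the representation \cite{LR}
\begin{align*}
 \varphi(t)\ln2=\tr(a_t-b_t)+\int_0^\infty\langle v_t,M_t^{-1}v_t\rangle\frac{du}{(1+u)^2},\qquad v_t:=a_t-b_t,\quad M_t(y):=b_ty+uya_t,
\end{align*}
with the Hilbert--Schmidt inner product. Fix $u$. Both $v_t$ and $M_t>0$ are affine in $t$. After a transformation by $M_0^{-1/2}$, we may assume $M_t=\one+tJ$ with $\|J\|<1$, and write $v_t=M_tv_0+tz$. Then $\langle v_t,M_t^{-1}v_t\rangle$ is an affine function of $t$ plus $t^2\langle z,(\one+tJ)^{-1}z\rangle$. Its contribution to $e(t)/t^2$ is $\langle z,(\one-t^2J^2)^{-1}z\rangle$, which is nondecreasing on $(0,1]$. This proves $e(\kappa)\leq\kappa^2e(1)$.

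By Lemma \ref{monolemma}, $(\rho\otimes\theta_1,\sigma\otimes\theta_2)$ is a monogamous pair of distillable states without a joint extension.
\end{example}

\subsection{Sources with large rate gaps}\label{sec:gaps}

Fix $k\geq2$ and a prime $q\geq k$. Let $Q$ be a qubit and $C$ a system of dimension $q$. There are $k$ mutually unbiased bases $\{\ket{\omega;s}\}_{\omega\in[q]}$, $s\in[k]$, of $C$ \cite{Iv}, i.e.\ $|\langle\omega;s|\omega';s'\rangle|=q^{-1/2}$ for $s\neq s'$. Define a channel from $QC$ to $QG$ by
\begin{align*}
 \cN_s(\xi):=2^{-q}\sum_{f:[q]\to\{0,1\}}\ \sum_{\omega\in[q]}Z^{f(\omega)}\bra{\omega;s}\xi\ket{\omega;s}Z^{f(\omega)}\otimes\proj f_G.
\end{align*}
The channel measures $C$ in basis $s$, and flips the phase of $Q$ according to a random function $f$ of the outcome. The receiver learns $f$ but not the outcome. Let $\gamma_s$ be the Choi state of $\cN_s$,
\begin{align}
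 \gamma_s=\frac1{q2^q}\sum_{f,\omega}\proj{\overline{\omega;s}}_C\otimes Z^{f(\omega)}\Phi Z^{f(\omega)}\otimes\proj f_G, \label{gamma}
\end{align}
where the bar denotes complex conjugation. The sender holds $C$ and one qubit, and the receiver holds $G$ and the other qubit.

For a state $\tau$ of a system containing qubits $Q_1,\dots,Q_n$, let $\Delta_i(\tau):=\frac12(\tau+Z_{Q_i}\tau Z_{Q_i})$ and $\Delta:=\Delta_1\circ\dots\circ\Delta_n$. We measure the effect of dephasing by
\begin{align*}
 \Gamma(\tau):=S(\Delta(\tau))-S(\tau).
\end{align*}
Since dephasing does not decrease entropy, each state $\tau$ on $RY$ with $Q^n$ contained in $Y$ satisfies
\begin{align}
 -S(R|Y,\tau)\leq-S(R|Y,\Delta(\tau))+\Gamma(\tau). \label{deph}
\end{align}
The following lemma is proven in the appendix. It says that, on average over the basis, the channels dephase all but a fraction of about $1/k$ of the qubits, however the inputs are entangled. Put
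\begin{align*}
 \beta(x):=2x+g(x),\qquad\eta:=q^{-1/4}+\beta\big(8\sqrt{k/\log q}\big).
\end{align*}
For fixed $k$, we have $\eta\to0$ as $q\to\infty$.

\begin{lemma}\label{dephasing}
Let $n\geq k$, and let $\xi$ be a state on $WQ^nC^n$ with $d_W\leq2^{6n}$. Let $s^n=(s_1,\dots,s_n)$ be uniformly distributed either
\begin{enumerate}
 \item[(a)] on the $k$ constant sequences, or
 \item[(b)] on $[k]^n$.
\end{enumerate}
In both cases $\bE\,\Gamma\big((\cN_{s_1}\otimes\dots\otimes\cN_{s_n})(\xi)\big)\leq n\,(1/k+\eta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{gaps}]
We first make two observations that apply to all three parts. Consider an $(n,M,\mu)$ entanglement protocol with $\mu\leq1/4$ and $n\geq\max\{k,4\}$.

All states below are Choi states of channels. The distribution of $\Lambda$ is therefore independent of the source state. Given $\Lambda=l$, the state of $RB^n$ is the output of $n$ uses of the respective channel on an input $\xi_l$, which is also independent of the source state.

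In each part, the receiver's share of one member consists of at most two qubits and classical registers. For that member the right side of (\ref{econv}) is at most $2n$, whence $d_R=M\leq2^{5n}$.

\medskip\noindent\emph{Part 1.} Let $\fI:=\{\gamma_s\}_{s\in[k]}$. If $s$ is known, the sender measures $\omega$ and announces it, and the receiver applies $Z^{f(\omega)}$. This gives one ebit exactly. Conversely, starting from an ebit, the sender can draw $f$ and $\omega$, prepare $C$, apply the phase flip, send $f$, and discard her records. This prepares $\gamma_s$.

If $s$ is unknown, both parties measure $Z$ and obtain the same uniform bit. The vectors $\ket{\overline{\omega;s}}\otimes\ket f$ in (\ref{gamma}) are orthonormal. The eavesdropper's state is therefore the same for both values of the bit, and $\Kr(\fI)\geq1$. She also knows $G$, so each key protocol satisfies
\begin{align*}
 S(K|E^n\Lambda)-S(K|B^n\Lambda)\leq S(K|G^n\Lambda)-S(K|Q^nG^n\Lambda)\leq n.
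\end{align*}
With (\ref{kconv}) we conclude $\Kr(\fI)=1$.

For the lower bound on $\Dr(\fI)$, the sender guesses $s$ uniformly, measures $C$ accordingly, and announces her guess and outcome. Given these and $f$, the two qubits are in a mixture of $\Phi$ and $Z\Phi Z$. Its coherent information is nonnegative, and equals $1$ if the guess is right. Theorem \ref{hash} gives $\Dr(\fI)\geq1/k$.

For the upper bound, note that the receiver's systems are classical after dephasing, so that the first term on the right of (\ref{deph}) is not positive. Average (\ref{econv}) over $s$, and apply (\ref{deph}) and Lemma \ref{dephasing}(a) to each $\xi_l$, with $W=R$. This gives
\begin{align}
 (1-2\mu)\log M-2\leq n(1/k+\eta). \label{final}
\end{align}
Hence $\Dr(\fI)\leq1/k+\eta$, and we choose $q$ such that $\eta\leq\epsilon$.

\medskip\noindent\emph{Part 2.} Choose $k$ and then $q$ such that $1/k+\eta\leq\epsilon$. Let $\gamma:=\frac1k\sum_s\gamma_s\otimes\proj s$, where the receiver holds the label $s$. Let $\gamma^\Delta$ be the same state with the receiver's qubit dephased. We take $\fI:=\{\gamma\otimes\theta_1,\gamma\otimes\theta_2\}$. Each member contains an ebit, and $\gamma$ yields a secret bit as in Part 1.

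Condition on $\Lambda$ and on the labels $s^n$, which are uniform and independent of $\Lambda$. By (\ref{deph}) and Lemma \ref{dephasing}(b) with $W=RH^n$,
\begin{align}
 -S(R|B^n\Lambda)_{\gamma\otimes\theta_j}\leq-S(R|B^n\Lambda)_{\gamma^\Delta\otimes\theta_j}+n(1/k+\eta)\qquad(j=1,2). \label{replace}
\end{align}
Here the subscript names the source to which the sender's instrument is applied. The receiver's part of $\gamma^\Delta$ is classical and can be copied. Thus $\gamma^\Delta\otimes\theta_1$ and $\gamma^\Delta\otimes\theta_2$ have a joint extension. We copy $\Lambda$ as well. By (\ref{wm}), the two coherent informations on the right of (\ref{replace}) then have a nonpositive sum. Averaging over $j$ and using (\ref{econv}), we arrive again at (\ref{final}).

\medskip\noindent\emph{Part 3.} Keep $k,q$ from Part 2. Modify (\ref{theta}) by giving $A_2$ and $H$ dimension $q$. In $\theta_1$, the qubit $A_1$ is maximally entangled with a fixed two-dimensional subspace of $H$. In $\theta_2$, the systems $A_2H$ are in the state $\Phi_q$. Define
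\begin{align*}
 \rho_\lambda:=(1-\lambda)\,\gamma\otimes\theta_1\otimes\proj1+\lambda\,\gamma^\Delta\otimes\theta_2\otimes\proj2\qquad(0\leq\lambda\leq1),
\end{align*}
where the receiver holds the last register, and let $\fI:=\{\rho_\lambda\}_\lambda$.

Inequality (\ref{replace}) remains valid for $j=1$, and $\gamma^\Delta\otimes\theta_1$ and $\gamma^\Delta\otimes\theta_2$ still have a joint extension. The coherent informations for the endpoints $\rho_0$ and $\rho_1$ thus sum to at most $n(1/k+\eta)$. By (\ref{econv}), $\Dr(\fI)\leq\epsilon$.

If $\lambda$ is known, hashing on $A_1$ achieves the rate $1-2\lambda$, and hashing on $A_2$ achieves $(2\lambda-1)\log q$. A third protocol uses two copies. The sender teleports the system $C$ of the first copy through $A_2$ of the second. With probability $\lambda(1-\lambda)$, the receiver finds the flag $1$ on the first copy and the flag $2$ on the second. He then holds $C$, $s$, and $f$, measures $\omega$, and corrects the phase, which leaves an ebit. In all other cases he keeps only the flags and his qubit of the first copy, for which the coherent information is nonnegative. By Theorem \ref{hash},
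\begin{align*}
 \Dr(\rho_\lambda)\geq\max\big\{|1-2\lambda|,\ \tfrac12\lambda(1-\lambda)\big\}.
\end{align*}
If $|1-2\lambda|\leq1/9$, then $\frac12\lambda(1-\lambda)\geq10/81$. The maximum is therefore at least $1/9$.
\end{proof}

\section{Compound and arbitrarily varying quantum channels}\label{sec:chan}

Let $\fN$ be a set of channels from $A$ to $B$. An entanglement generation code consists of a pure state on $RA^n$ and a decoder, whose output has to be close to $\Phi_M$ for each $\cN^{\otimes n}$, $\cN\in\fN$. By \cite{BBN}, the resulting quantum capacity is
\begin{align}
 \mathsf Q(\fN)=\lim_{n\to\infty}\frac1n\max_\psi\inf_{\cN\in\fN}\big(-S(R|B^n,\cN^{\otimes n}(\psi))\big), \label{bbn}
\end{align}
with the maximum over pure states on $RA^n$. By \cite{ABBN}, the random-code entanglement transmission capacity of the arbitrarily varying channel generated by a finite set $\fN$ is $\mathsf Q(\conv\,\fN)$. We call a pair $(\cN,\cM)$ of channels monogamous if
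\begin{align*}
 S(R|BF_1,\cN(\xi))+S(R|BF_2,\cM(\xi))\geq0
\end{align*}
for all finite-dimensional $R,F_1,F_2$ and all states $\xi$ on $RF_1F_2A$.

\begin{theorem}\label{channels}
\begin{enumerate}
 \item A compact set $\fN$ has $\mathsf Q(\fN)>0$ if and only if each member has positive quantum capacity and no pair of members is monogamous.
 \item A compact convex set $\fN$ has $\mathsf Q(\fN)>0$ if and only if each member has positive quantum capacity.
 \item For each $\epsilon>0$ there are two channels whose convex hull $\fN$ satisfies $\mathsf Q(\fN)\leq\epsilon$, while each member of $\fN$ has quantum capacity at least $1/9$.
\end{enumerate}
\end{theorem}

\begin{proof}
We need a replacement for Theorem \ref{hash}. Each finite ensemble $\{p_l,\xi_l\}$ of states on $RA^n$ satisfies
\begin{align}
 \mathsf Q(\fN)\geq\frac1n\inf_{\cN\in\fN}\sum_lp_l\big(-S(R|B^n,\cN^{\otimes n}(\xi_l))\big). \label{chash}
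\end{align}
Indeed, by concavity of the conditional entropy we may refine the ensemble to pure states. We then insert $\bigotimes_l\xi_l^{\otimes\lfloor tp_l\rfloor}$ in (\ref{bbn}) and let $t\to\infty$. Any procedure in which the sender acts locally, uses the channel $n$ times, and sends a classical message $l$ defines such an ensemble. The receiver's operations cannot increase the coherent information. So (\ref{chash}) can be used wherever Theorem \ref{hash} was used.

Lemmas \ref{open} and \ref{forward} and Propositions \ref{pair} and \ref{star} now hold for channels with the same proofs. The channel $\cT$ is replaced by an input state on $A^n$ and the auxiliary systems, and distillation protocols are replaced by entanglement generation codes. The covering argument for Theorem \ref{main} then proves sufficiency in the first claim.

For necessity, let $(\cN,\cM)$ be monogamous, and let $\cM^c$ be a complementary channel of $\cM$ with output $E$. Purifying $\xi$ as in Lemma \ref{monolemma} shows that monogamy is equivalent to $S(R|BF,\cN(\xi))\geq S(R|EF,\cM^c(\xi))$ for all $\xi$ on $RFA$. This inequality passes to tensor powers, by exchanging one factor at a time and counting the other outputs as part of $F$. The coherent informations of any code for $\cN^{\otimes n}$ and $\cM^{\otimes n}$ thus have a nonpositive sum, and $\mathsf Q(\{\cN,\cM\})=0$ by (\ref{bbn}).

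The second claim follows by the midpoint argument used for Corollary \ref{convex}.

For the third claim, take the channels whose Choi states are the $\rho_\lambda$ from the proof of Theorem \ref{gaps}. The upper bound there was proven for arbitrary inputs $\xi_l$, so it applies to entanglement generation codes. The lower bounds were obtained from Theorem \ref{hash}, and carry over by (\ref{chash}).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have reduced positivity of the forward entanglement distillation capacity of a compact compound source to distillability of its members and a single-copy condition on pairs. If the members are distillable, the same condition decides positivity of the secret-key capacity, and for convex sets it holds automatically. The rates behave differently. Uncertainty can cost almost all of the entanglement and none of the key, and the capacity of a convex set can be arbitrarily small compared with that of its worst member.

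Three questions remain open. We do not know whether the auxiliary dimensions in Definition \ref{def:mono} can be bounded. Theorem \ref{gaps} shows that the loss in Theorem \ref{conversion} cannot be bounded in terms of $k$ and the capacities $\Dr(\fI_s)$ alone, but it does not determine the optimal dependence on the dimension. Finally, our construction teleports quantum systems, so it does not decide whether the analogue of (\ref{intro}) holds for secret-key when some members have key but no distillable entanglement.

\appendix
\section{Proof of Lemma \ref{dephasing}}

We first treat one qubit. Write $\Gamma_i(\tau):=S(\Delta_i(\tau))-S(\tau)$. This is the relative entropy $D(\tau\|\Delta_i(\tau))$, so it is convex in $\tau$. It is at most $1$, since $\Delta_i(\tau)$ is a mixture of two states with the entropy of $\tau$. The next lemma is a form of one-bit privacy amplification, cf.\ \cite{KT}.

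\begin{lemma}\label{onesite}
Let $\{P(\omega),\tau_\omega\}_{\omega\in[q]}$ be an ensemble on $Q_iY$ with Holevo quantity $\chi$. Let $\ell>1$ and $L:=\{\omega:P(\omega)\geq1/\ell\}$. For a uniformly random $f:[q]\to\{0,1\}$, the state $\tau^f:=\sum_\omega P(\omega)Z^{f(\omega)}\tau_\omega Z^{f(\omega)}$, with $Z$ acting on $Q_i$, satisfies
\begin{align*}
 \bE\,\Gamma_i(\tau^f)\leq P(L)+\beta\Big(\sqrt{(\chi+1)/\log\ell}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\tilde\tau^f$ be obtained from $\tau^f$ by applying $\Delta_i$ to the summands with $\omega\notin L$. By convexity, $\Gamma_i(\tilde\tau^f)\leq P(L)$. Moreover,
\begin{align*}
 \tau^f-\tilde\tau^f=\tfrac12(N_f-ZN_fZ),\qquad N_f:=\sum_{\omega\notin L}(-1)^{f(\omega)}P(\omega)\tau_\omega.
\end{align*}
The two states have the same marginal on $Y$ and the same image under $\Delta_i$. By (\ref{afw}) for the qubit $Q_i$, we get $\Gamma_i(\tau^f)\leq P(L)+\beta(\|N_f\|_1)$. As $\beta$ is increasing and concave, it remains to bound $\bE\|N_f\|_1$.

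Choose Hermitian operators $O_f$ with $O_f^2\leq\one$ and $\tr\,O_fN_f=\|N_f\|_1$, and put $O_\omega:=\bE[(-1)^{f(\omega)}O_f]$. The functions $f\mapsto(-1)^{f(\omega)}$ are orthonormal, so Bessel's inequality gives $\sum_\omega O_\omega^2\leq\one$. By the Cauchy--Schwarz inequality,
\begin{align*}
 \bE\|N_f\|_1=\sum_{\omega\notin L}P(\omega)\,\tr\,O_\omega\tau_\omega\leq\sqrt p,\qquad p:=\sum_{\omega\notin L}P(\omega)\,\tr\,O_\omega^2\tau_\omega.
\end{align*}
Complete $\{O_\omega^2\}$ to a POVM by one extra outcome, and call the result of this measurement $\hat\omega$. The event $\{\hat\omega=\omega\notin L\}$ has probability $p$. Under the product of the marginal distributions of $\omega$ and $\hat\omega$, it has probability at most $1/\ell$. The Holevo bound and monotonicity of relative entropy give $\chi\geq I(\omega;\hat\omega)\geq p\log\ell-1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dephasing}]
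Fix $s^n$ for the moment. Let $\tau$ be the output state on $Y:=WQ^nG^n$. Let $\omega^n$ be the hidden measurement outcomes, and $f_1,\dots,f_n$ the random functions. Write $\Delta_{<i}:=\Delta_1\circ\dots\circ\Delta_{i-1}$. The dephasing maps commute, so by monotonicity of relative entropy
\begin{align}
 \Gamma(\tau)=\sum_{i=1}^nD\big(\Delta_{<i}(\tau)\,\big\|\,\Delta_{<i}(\Delta_i(\tau))\big)\leq\sum_{i=1}^n\Gamma_i(\tau). \label{subadd}
\end{align}

\emph{Conditioning on random sites.} Let $b:=\lfloor n/k\rfloor\geq n/(2k)$. Independently of everything else, choose $t$ uniformly from $\{0,\dots,b-1\}$ and $i$ uniformly from $[n]$. Then choose pairwise disjoint $t$-element sets $T_1,\dots,T_k\subset[n]\setminus\{i\}$ uniformly. Put $T:=T_{s_i}$.

For fixed $s^n$, the pair $(T,i)$ is distributed like the set of the first $t$ elements and the next element of a uniformly random ordering of $[n]$. Since $G^n$ is independent of $\omega^n$, the Holevo information $I(\omega^n;Y)$ is at most $\log(d_W2^n)\leq7n$. The chain rule along the ordering gives
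\begin{align*}
 \bE\,I(\omega_i;Y|\omega_T)\leq7n/b\leq14k.
\end{align*}
Let $Y^-$ be obtained from $Y$ by undoing the phase flip at site $i$ and discarding $G_i$. This needs only the additional bit $f_i(\omega_i)$, so
\begin{align}
 \bE\,I(\omega_i;Y^-|\omega_T)\leq14k+1. \label{info}
\end{align}
The joint state of $\omega^n$ and $Y^-$ is independent of $f_i$. For each value of $\omega_T$, we may therefore apply Lemma \ref{onesite} to the conditional ensemble of states of $Y^-$ indexed by $\omega_i$. We take $\ell:=q^{1/4}$, and denote the resulting set by $L$. It has at most $\ell$ elements, and it depends only on $i$, $T$, $\omega_T$, and the bases used on $T\cup\{i\}$.

Now average over $s^n$ as well. We use (\ref{subadd}), convexity of $\Gamma_i$, Jensen's inequality, and (\ref{info}). Since $(14k+2)/\log\ell\leq64k/\log q$, we obtain
\begin{align}
 \frac1n\,\bE\,\Gamma(\tau)\leq\Pr(\omega_i\in L)+\beta\big(8\sqrt{k/\log q}\big). \label{almost}
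\end{align}

\emph{The probability of $\omega_i\in L$.} Fix $i,T_1,\dots,T_k$. In case (b), fix also $s_j$ for all $j\neq i$. In both cases $s_i$ is still uniform on $[k]$. Consider the following auxiliary experiment on $\xi$. For each $r\in[k]$, measure the systems $C_j$, $j\in T_r$, in basis $r$ in case (a), and in the bases $s_j$ in case (b). This is one joint measurement, because the sets $T_r$ are disjoint.

The outcomes on $T_r$ determine the set $L_r$ that is used when $s_i=r$. Let $\Pi_r:=\sum_{\omega\in L_r}\proj{\omega;r}$, and let $\xi'$ be the state of $C_i$ conditioned on all outcomes. Measurements on other sites do not change the joint distribution of the outcomes on $T_r\cup\{i\}$. Hence $\Pr(\omega_i\in L\mid s_i=r)=\bE\,\tr\,\xi'\Pi_r$ for each $r$.

The bases are mutually unbiased, so for $r\neq r'$
\begin{align*}
 \|\Pi_r\Pi_{r'}\|\leq(\tr\,\Pi_r\Pi_{r'})^{1/2}\leq\ell q^{-1/2}=q^{-1/4}.
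\end{align*}
The operator $\sum_r\Pi_r$ has the same norm as the block matrix $(\Pi_r\Pi_{r'})_{r,r'}$. This norm is at most $1+(k-1)q^{-1/4}$. Averaging over $r$ gives $\Pr(\omega_i\in L)\leq1/k+q^{-1/4}$. Together with (\ref{almost}), this proves the lemma.
\end{proof}

\end{document}
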